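# The Critical Dimension for He-Initialization in ReLU Graph Neural Networks Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeZoort and Hanin extended He-initialization to ReLU graph neural networks (GNNs) and stated that it keeps both outputs and gradients of order one. We show that the claim about gradients depends on the geometry of the graph. First, on infinite vertex-transitive graphs, with width much larger than depth, we give a necessary and sufficient condition for early-layer gradients to survive. For one-hot features, they survive exactly when the growth dimension is at least five, although outputs are stable in every dimension. Second, we prove that gradients on grids decay polynomially in dimensions one to three. In dimension four they decay like powers of the logarithm of the depth, and we compute these powers exactly. Finally, we show that the DeZoort–Hanin lower bound on the Jacobian holds up to a constant on large $d$-dimensional tori if and only if $d\ge5$.

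## 1. Introduction

In a fully connected ReLU network, the weight variance $2/\text{fan-in}$ preserves the mean squares of activations and of gradients [HZRS15]. Theorem 4.1 of [DH23] states an analogue for GNNs whose aggregation operator is symmetric and non-negative. Let $K^{(\ell)}$ and $G^{(\ell)}$ be the covariances of the layer $\ell$ pre-activations and of their Jacobian with respect to the input. Let $\Pi_1$ project onto the top eigenspace of the operator. At He-initialization, the theorem says that $\operatorname{tr}(K^{(1)}\Pi_1)\le\operatorname{tr}K^{(L+1)}\le\operatorname{tr}K^{(1)}$, and that the same holds for $G$.

Three of these four inequalities are correct. This article concerns the fourth,
$$\operatorname{tr}G^{(L+1)}\ \ge\ \operatorname{tr}(G^{(1)}\Pi_1),\tag{1}$$
and the conclusion drawn from it, that gradients do not vanish. Both can fail for the standard graph convolution on a cycle or a planar grid. We establish the following.

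1. **A sharp criterion.** On an infinite vertex-transitive graph, early-layer weight gradients survive at large depth if and only if linear smoothing of the input decays at a summable rate. For one-hot features, this means growth dimension at least five. See Theorem 4.2 and Corollary 4.3.

2. **Rates of vanishing.** On $\mathbb Z^d$ with $d\le3$, gradients lose a power of the depth $L$. On $\mathbb Z^4$, squared weight gradients lose a factor $(\log L)^{2.147\ldots}$ and the squared Jacobian loses $(\log L)^{1.833\ldots}$. Both exponents have closed forms. See Theorem 4.4.

3. **The limits of (1).** On tori of dimension $d\le4$, the ratio of the left side of (1) to the right side tends to zero. For $d\ge5$ it stays bounded below. See Theorem 4.5.

The first and third results hold at finite width $n$, provided that $L/n\to0$. The second is an infinite width statement.

**Outline.** We fix notation and explain the mechanism in §2, and discuss earlier work in §3. Precise statements are in §4 and proofs are in §5.

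## 2. Informal Overview of Theorems

### 2.1. Definitions and Assumptions

Let $\mathcal G=(V,E)$ be a connected vertex-transitive graph of finite degree $\Delta$, with a marked vertex $o$. The aggregation operator is the normalized adjacency matrix with self-loops,
$$P=(I+\mathrm{Adj})/(1+\Delta).$$
The input consists of unit vectors $x_v\in\mathbb R^{n_0}$. We assume that their inner products $\langle x_u,x_v\rangle$

- are non-negative;
- are invariant under a transitive group of automorphisms;
- tend to zero as $\operatorname{dist}(u,v)\to\infty$, if $V$ is infinite.

The main example is *one-hot features*, for which the $x_v$ are orthonormal and $n_0=|V|$. On an infinite graph we allow $n_0=\infty$. This causes no difficulty, since each output depends on only finitely many $x_v$.

With $\sigma$ the ReLU, the network of depth $L$ and width $n$ is
$$y^0_v=x_v,\qquad y^\ell_u=\sum_v P(u,v)\,\sigma(W_\ell\, y_v^{\ell-1}),\qquad z_u=\langle \xi,y_u^L\rangle .$$
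The entries of the $W_\ell$ are independent $\mathcal N(0,2/n)$ variables, and $\xi\sim\mathcal N(0,I_n)$ is independent of them. Setting $z^{(\ell)}_v=\sqrt{n/2}\,W_\ell y_v^{\ell-1}$ recovers the He-initialized network of [DH23], with first-layer variance $1$.

We measure gradients by
$$T_{k,L}=\frac2n\,\mathbb E\|\nabla_{W_k}z_o\|^2\quad(2\le k\le L),\qquad J_L=\frac1{n_0}\sum_v\mathbb E\|\nabla_{x_v}z_o\|^2\quad (n_0<\infty).$$
In a fully connected network, both equal $1$ at every depth and width. On a finite graph,
$$\operatorname{tr}G^{(L+1)}\big/\operatorname{tr}(G^{(1)}\Pi_1)=|V|\,J_L .$$

Write $\hat K_\ell(u,v)=\langle y_u^{\ell-1},y_v^{\ell-1}\rangle$, and let $\hat\theta_\ell(u,v)$ be the angle between these two vectors. The zero vector is assigned an arbitrary fixed direction. Finally, put
$$s_\ell=\|(P^{\ell-1}x)_o\|,\qquad S_L=\sum_{\ell=1}^Ls_\ell,\qquad S=\sum_{\ell=1}^\infty s_\ell .$$

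Constants $c,C>0$, and those implicit in $\asymp$ and $O(\cdot)$, may depend on $k$. In statements about lattices they may also depend on $d$.

### 2.2. Why Gradients Can Vanish at Init

If $g,g'$ are standard Gaussians with correlation $\cos\theta$, then
$$2\,\mathbb E[\sigma(g)\sigma(g')]\ge\cos\theta,\qquad\text{whereas}\qquad 2\,\mathbb E[\sigma'(g)\sigma'(g')]=1-\theta/\pi\le1 .$$
The lower bound on outputs in [DH23, §6.2] rests on the first inequality, and the proof for gradients is said there to be the same. But the second inequality points the other way. The ReLU raises correlations between features and lowers correlations between gradients.

A GNN gradient is an average over paths in the graph. Each path contributes a vector whose mean square is of order one. The average is small if different paths contribute nearly orthogonal vectors, and this happens when the angles between their features have a divergent sum. Rapid smoothing therefore protects gradients.

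### 2.3. Why the Threshold Is Four

On $\mathbb Z^d$, averaging one-hot features $\ell$ times leaves fluctuations of size $\ell^{-d/4}$. These are summable exactly when $d>4$. The ReLU also shrinks angles, but its cumulative effect is bounded whenever the angles are summable. It therefore changes the rates below the threshold without moving the threshold.

**Practical Takeaway 2.1.** On large low-dimensional grids, stable activations do not imply stable early-layer gradients. The residual aggregation operators $(1-t_\ell)I+t_\ell P$ recommended in [DH23] help here. Keeping only the constant paths in Proposition 4.1 below gives
$$T_{k,L}\ge\pi^{-1}\prod_\ell(1-t_\ell)^2-C\sqrt{L/n}.$$
This is bounded below when $t_\ell=\text{const}/L$ and $n\gg L$.

## 3. Review of Literature

The infinite width covariance recursion comes from [CS09, PLR+16], and the $1/\ell$ decay of angles in fully connected ReLU networks appears in [HDR19]. Decorrelation of gradients at different inputs was studied in [BFL+17]. At infinite width, its expression as a product of factors $1-\theta_\ell/\pi$ is standard [Yan19] and is built into the graph neural tangent kernel [DHP+19]. Finite width versions for fully connected networks, with width a large power of the depth, appear in [BGW21]. Our Proposition 4.1 is a version of this formula that is uniform in the graph and needs only $n\gg L$.

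For GNNs, [XLT+18] and [LSSW23] study gradients under modelling assumptions on which paths are active. The article [WCZ+25] proves infinite width results on forward propagation and oversmoothing, and measures backward propagation numerically. The work [AGG+25] attributes vanishing gradients to contractive layer Jacobians, while [Ker25] analyzes smoothing of the backward signal for operators with a spectral gap. In our setting the weights are critical, the outputs do not decay, and a spectral gap is not assumed. We know of no earlier criterion or critical dimension for gradients in this setting.

Our covariance recursion resembles a non-local form of $\partial_tU=\Delta U-U^{3/2}$. For $\partial_tU=\Delta U-U^p$, the critical power $p=1+2/d$ and its logarithmic corrections are classical [GV84], and that theory guided §5.4. Reaction–diffusion descriptions of convolutional networks were proposed in [TOT+23], in connection with absorbing phase transitions.

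## 4. Theoretical Results

### 4.1. A Finite Width Formula for Gradients

Let $p_L,\dots,p_1$ and $p'_L,\dots,p'_1$ be independent $P$-random walks started from $p_{L+1}=p'_{L+1}=o$, independent of the weights. Set $\hat\tau_\ell=\hat\theta_\ell(p_\ell,p'_\ell)/\pi$.

**Proposition 4.1.** *If $n\ge L$, then*
$$\Big|T_{k,L}-\mathbb E\Big[\hat K_k(p_k,p_k')\prod_{\ell=k}^L(1-\hat\tau_\ell)\Big]\Big|\le C\sqrt{L/n},\tag{2}$$
$$\Big|J_L-\mathbb E\Big[\mathbf 1_{p_1=p_1'}\prod_{\ell=1}^L(1-\hat\tau_\ell)\Big]\Big|\le\Big(\frac2{n_0}+C\sqrt{L/n}\Big)\,\mathbb P(p_1=p_1').\tag{3}$$
*The same holds for layer-dependent stochastic aggregation operators with finitely supported rows, with no symmetry assumption.*

### 4.2. A Criterion for Vanishing Gradients

**Theorem 4.2.** *Let $\mathcal G$ be infinite and fix $k\ge2$. For all $n$ and $L$, we have $1/\pi\le\mathbb Ez_o^2\le1$. As $L\to\infty$ with $L/n\to0$, the gradient $T_{k,L}$ converges to a limit $T_k$ satisfying*
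$$c\,S^{-3}\le T_k\le C\,S^{-2}.$$
*In particular, $T_k>0$ if and only if $S<\infty$.*

For one-hot features, $s_\ell^2=P^{2\ell-2}(o,o)$. By results of Gromov, Trofimov and Varopoulos [Woe00, §§5, 14], an infinite vertex-transitive graph falls into one of two cases:

- Balls of radius $r$ have size $\asymp r^d$ for an integer $d$, and $P^{2\ell}(o,o)\asymp\ell^{-d/2}$, with graph-dependent constants.
- Balls grow faster than every polynomial, and $P^{2\ell}(o,o)$ decays faster than every power. We then set $d=\infty$.

Calling $d$ the growth dimension, we obtain the following.

**Corollary 4.3.** *For one-hot features, $T_k>0$ if and only if the growth dimension is at least five.*

The width must grow for gradients to vanish. Indeed, $z_o$ is positively homogeneous in $W_k$, so its radial derivative alone gives $T_{k,L}\ge\mathbb Ez_o^2/n^2$.

### 4.3. Rates on Grids

Take one-hot features on the torus $\mathbb Z_m^d$. Let $T^\infty_{k,L}$ and $J^\infty_L$ be the limits of $T_{k,L}$ and $J_L$ as $m,n\to\infty$ with $L$ fixed. If different paths did not decorrelate, these would have orders $1$ and $L^{-d/2}$.

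**Theorem 4.4.** *These limits exist, and for $L\ge k\ge2$ they have the following sizes.*

| | $T^\infty_{k,L}$ | $L^{d/2}J_L^\infty$ |
|---|---|---|
| $d\le3$ | between $cL^{-3(4-d)/4}$ and $CL^{-1/2}$ | between $cL^{-(4-d)/2}$ and $CL^{-c}$ |
| $d=4$ | $\asymp(\log L)^{-\gamma_T}$ | $\asymp(\log L)^{-\gamma_J}$ |
| $d\ge5$ | $\asymp1$ | $\asymp1$ |

*Here, with $\omega=\frac83-2\log2$,*
$$\gamma_T=\frac{6}{\omega^2+\frac{40}9-\frac{\pi^2}3}=2.147\ldots,\qquad \gamma_J=\frac{4\omega}{\omega^2+\frac{40}9-\frac{\pi^2}3}=1.833\ldots$$

We do not determine the exact exponents for $d\le3$.

### 4.4. The Jacobian Lower Bound on Tori

**Theorem 4.5.** *Take one-hot features on $\mathbb Z_m^d$. Let $m\to\infty$ with $L\ge m^2$ and $L/n\to0$. Then*
$$\frac{\operatorname{tr}G^{(L+1)}}{\operatorname{tr}(G^{(1)}\Pi_1)}\to0\quad\text{if }d\le4,\qquad\qquad \liminf\frac{\operatorname{tr}G^{(L+1)}}{\operatorname{tr}(G^{(1)}\Pi_1)}\ge c\quad\text{if }d\ge5 .$$

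These networks satisfy all hypotheses of [DH23, Theorem 4.1], so no universal constant factor repairs (1). Changing the weight variances does not help either, since by homogeneity it multiplies $\operatorname{tr}G^{(L+1)}$ and $\operatorname{tr}K^{(L+1)}$ by the same number.

## 5. Proofs

### 5.1. Preparatory Results

Let $\mathcal F_\ell$ be the $\sigma$-algebra generated by $W_1,\dots,W_\ell$. Define
$$f(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$
Then $f(0)=1/\pi$, $f(1)=1$ and $f'(\rho)=1-\arccos(\rho)/\pi$. In particular, $f(\rho)\ge\rho$.

The first two lemmas are standard; see [CS09, HV18] for the expectations in the first.

**Lemma 5.1.** *Let $W$ have $n$ rows and independent $\mathcal N(0,2/n)$ entries. Let $y,y'$ be non-zero vectors at angle $\theta$. Let $D,D'$ be the diagonal matrices indicating the positive coordinates of $Wy,Wy'$. There is a matrix $O$, of rank at most $2$ and norm at most $1$, such that for all $a,a'$,*
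$$\mathbb E\langle DWa,D'Wa'\rangle=\Big(1-\frac\theta\pi\Big)\langle a,a'\rangle+\frac{\sin\theta}\pi\langle a,Oa'\rangle,$$
$$\operatorname{Var}\langle DWa,D'Wa'\rangle\le\frac6n\|a\|^2\|a'\|^2 .$$
*Moreover, $\mathbb E\langle\sigma(Wy),\sigma(Wy')\rangle=\|y\|\|y'\|f(\cos\theta)$.*

*Proof.* The inner product is an average of $n$ independent copies of
$$2\cdot\mathbf 1\{\langle g,y\rangle>0,\ \langle g,y'\rangle>0\}\,\langle g,a\rangle\langle g,a'\rangle,$$
with $g$ standard Gaussian. In the plane of $y,y'$, the indicator cuts out a wedge of opening $\pi-\theta$. Polar coordinates give the mean. Here $O$ is the reflection of this plane that exchanges the directions of $y$ and $y'$, extended by zero. By the symmetry $g\mapsto-g$, the second moment of one copy is at most $2\mathbb E[\langle g,a\rangle^2\langle g,a'\rangle^2]\le6\|a\|^2\|a'\|^2$. The last claim is the case $a=y$, $a'=y'$. $\square$

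Since $f\geq 1/\pi$ on $[0,1]$ and $\rho\le f(\rho)\le1$, induction gives
$$1/\pi\le\mathbb E\hat K_\ell(u,v)\le1\qquad(\ell\ge2).\tag{4}$$

Define the infinite width covariances by
$$K_1(u,v)=\langle x_u,x_v\rangle,\qquad K_{\ell+1}=P\,[\,q_\ell f(K_\ell/q_\ell)\,]\,P,\qquad q_\ell=K_\ell(o,o),$$
where $f$ acts entrywise. The diagonal of $K_\ell$ is constant by invariance, and $q_\ell$ is non-increasing. All entries lie in $[1/\pi,1]$ for $\ell\ge2$. Put $\theta_\ell(u,v)=\arccos(K_\ell(u,v)/q_\ell)$.

**Lemma 5.2.** *For fixed $\ell$, both $\mathbb E|\hat K_\ell(u,v)-K_\ell(u,v)|$ and $\mathbb E|\hat\theta_\ell(u,v)-\theta_\ell(u,v)|$ tend to zero as $n\to\infty$, uniformly in $u$, $v$ and the graph.*

*Proof.* Regard $F=\|y\|\|y'\|f(\cos\theta)$ as a function of the Gram matrix of $y,y'$. It is continuous with linear growth. So for each $\eta>0$, we have $|F(\hat K)-F(K)|\le\eta+C_\eta\|\hat K-K\|$ whenever the entries of $K$ are bounded by $1$.

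By Lemma 5.1 and (4), the inner product of two post-activations is within $\sqrt{6/n}$ of $F(\hat K)$ in $L^1$. Averaging by $P$ does not increase the largest $L^1$ error. The first claim follows by induction on $\ell$. The second follows from the first because $q_\ell\ge1/\pi$. $\square$

Next we split $K_\ell$ into a constant background and a localized part. Set
$$b_1=0,\qquad b_{\ell+1}=q_\ell f(b_\ell/q_\ell),\qquad U_\ell=K_\ell-b_\ell,\qquad r_\ell=U_\ell/U_\ell(o,o),$$
$$\vartheta_\ell=\arccos(b_\ell/q_\ell),\qquad\tau_\ell=\vartheta_\ell/\pi,\qquad w_\ell=\prod_{j<\ell}(1-\tau_j),\qquad\beta_\ell(u,v)=\theta_\ell(u,v)/\pi .$$
Thus $\vartheta_\ell$ is the angle between the features of distant vertices.

**Lemma 5.3.** *We have $\tau_\ell\le\min\{1/2,C/\ell\}$ and $U_\ell(o,o)\asymp\tau_\ell^2$. There are functions $\kappa_\ell$ with $0\le\beta_\ell\le\kappa_\ell\le\tau_\ell$ such that*
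$$U_{\ell+1}=P\,[(1-\kappa_\ell)U_\ell]\,P,\tag{5}$$
*where the product in brackets is entrywise. Up to factors in $[1-\vartheta_\ell^2/24,\,1]$,*
$$\beta_\ell=\tau_\ell\sqrt{1-r_\ell},\qquad\kappa_\ell=\tau_\ell\int_0^1\sqrt{1-tr_\ell}\,dt .\tag{6}$$
*Finally, $\tau_\ell-\beta_\ell\le\sqrt2\,\tau_\ell r_\ell$.*

*Proof.* Suppose inductively that $U_\ell\ge0$ and $U_\ell(o,o)>0$. Then $0\le r_\ell\le1$, and $b_\ell\ge0$ gives $\vartheta_\ell\le\pi/2$. Let $\alpha(t)=\arccos((b_\ell+tU_\ell)/q_\ell)$, which decreases from $\vartheta_\ell$ to $\theta_\ell(u,v)$ on $[0,1]$. The formula for $f'$ gives (5) with $\kappa_\ell=\pi^{-1}\int_0^1\alpha(t)\,dt$. This proves $\beta_\ell\le\kappa_\ell\le\tau_\ell$ and closes the induction.

Since $1-\cos\alpha(t)=(1-tr_\ell)(1-\cos\vartheta_\ell)$, we have
$$\alpha(t)=2\arcsin\big(\sqrt{1-tr_\ell}\,\sin(\vartheta_\ell/2)\big).$$
Convexity of $\arcsin$ gives the upper bounds in (6). The inequalities $\arcsin s\ge s$ and $\sin s\ge s-s^3/6$ give the lower bounds. The bound on $\tau_\ell-\beta_\ell$ holds because $\arcsin$ is $\sqrt2$-Lipschitz on $[0,1/\sqrt2]$.

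Put $\delta_\ell=1-\cos\vartheta_\ell$, so that $U_\ell(o,o)=q_\ell\delta_\ell\asymp\tau_\ell^2$. Since $q_{\ell+1}\le q_\ell$,
$$\delta_{\ell+1}\le1-f(1-\delta_\ell)\le\delta_\ell-c\,\delta_\ell^{3/2}.$$
Hence $\delta_\ell^{-1/2}$ grows at least linearly, and $\tau_\ell\le C/\ell$. $\square$

The last two lemmas control the angles in late layers at finite width.

**Lemma 5.4.** *Let $n\ge L$. Suppose that $\bar y^\ell$ are $\mathcal F_\ell$-measurable vectors satisfying*
$$\bar y^{\ell+1}\ge\sigma(W_{\ell+1}\bar y^\ell)\ \text{ coordinatewise},\qquad\sup_u\mathbb E\|y_u^\ell-\bar y^\ell\|^2\le e_\ell^2 .$$
*Then, for any fixed pair of paths and any $M\ge1$,*
$$\mathbb E\min\Big\{1,\sum_{\ell=M+1}^L\hat\tau_\ell\Big\}\le\mathbb P\big(\|\bar y^1\|<\tfrac12\big)+\frac{CL}n+8\sum_{\ell\ge M}e_\ell .$$

*Proof.* Let $\chi_\ell=\|\sigma(W_\ell a)\|^2$, where $a$ is the unit vector in the direction of $\bar y^{\ell-1}$. These variables are independent, with mean $1$ and variance at most $6/n$. Also $\|\bar y^\ell\|^2\ge\|\bar y^1\|^2\chi_2\cdots\chi_\ell$. By Doob's inequality, all these products up to layer $L$ exceed $1/4$ with probability at least $1-CL/n$. On that event, $\|\bar y^1\|\ge1/2$ implies $\|\bar y^\ell\|\ge1/4$ for all $\ell\le L$.

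The angle between any $y$ and any $\bar y\ne0$ is at most $\pi\|y-\bar y\|/\|\bar y\|$. So outside the two exceptional events,
$$\hat\tau_\ell\le4\|y^{\ell-1}_{p_\ell}-\bar y^{\ell-1}\|+4\|y^{\ell-1}_{p'_\ell}-\bar y^{\ell-1}\| .$$
Sum over $\ell$ and take expectations. $\square$

To differentiate the network, let $D_\ell(v)$ be the gate matrix of Lemma 5.1 formed from $W_\ell$ and the direction of $y_v^{\ell-1}$. By induction on the layer, almost surely each pre-activation is either non-zero or identically zero near the given input and weights. The chain rule therefore holds with these gates, including at vertices where $y_v^{\ell-1}=0$.

**Lemma 5.5.** *The vectors $\bar y^\ell=\mathbb E[y_u^\ell\mid W_2,\dots,W_\ell]$ do not depend on $u$. They satisfy the hypotheses of Lemma 5.4 with $e_\ell=s_{\ell+1}$, and $\|\bar y^1\|=\pi^{-1/2}>1/2$.*

*Proof.* Independence of $u$ follows from invariance of the Gaussian field $(W_1x_v)_v$. The coordinatewise inequality is Jensen's. Each coordinate of $\bar y^1$ equals $(\pi n)^{-1/2}$.

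Now run two independent walks $p,p'$ from $p_{\ell+1}=p'_{\ell+1}=u$. Set $A=\sqrt{2/n}\,D_\ell(p_\ell)W_\ell\cdots W_2D_1(p_1)$, and define $A'$ likewise from $p'$. The Gaussian Poincaré inequality in $W_1$ gives
$$\mathbb E\|y_u^\ell-\bar y^\ell\|^2\le\frac2n\,\mathbb E\|\partial y_u^\ell/\partial W_1\|_F^2=\mathbb E\big[\langle x_{p_1},x_{p_1'}\rangle\operatorname{tr}(A^TA')\big].$$
Given the paths, $\mathbb E\|A\|_F^2=\mathbb E\|A'\|_F^2=1$ by Lemma 5.1. The input inner products are non-negative, so the right side is at most $\mathbb E\langle x_{p_1},x_{p_1'}\rangle=s_{\ell+1}^2$. $\square$

### 5.2. Proof of Proposition 4.1

Fix the two paths and an index $k\ge0$, and condition on $\mathcal F_k$. Given $\mathcal F_k$-measurable matrices $A_k,A_k'$ of the same shape, with squared Frobenius norms at most $2$, define
$$A_\ell=D_\ell(p_\ell)W_\ell A_{\ell-1},\qquad A'_\ell=D_\ell(p'_\ell)W_\ell A'_{\ell-1},\qquad R_\ell=\operatorname{tr}(A_\ell^TA_\ell').$$
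We claim that
$$\mathbb E\Big|R_L-R_k\prod_{\ell=k+1}^L(1-\hat\tau_\ell)\Big|\le\|A_k\|_{\rm op}^2+\|A_k'\|_{\rm op}^2+C\sqrt{L/n}.\tag{7}$$

By Lemma 5.1 with $\theta=0$, each column $a_\ell$ of $A_\ell$ satisfies
$$\mathbb E\|a_\ell\|^4\le(1+6/n)^L\|a_k\|^4\le e^6\|a_k\|^4.$$
The same lemma shows that $A_\ell^TA_\ell$ is a martingale. Summing the variance bound over its entries shows that its increments have mean squared Frobenius norm at most $C/n$. The same is true for $A'$. Doob's inequality then yields
$$\mathbb EZ\le\|A_k\|_{\rm op}^2+\|A_k'\|_{\rm op}^2+C\sqrt{L/n},\qquad Z:=\max_{k\le\ell\le L}\big(\|A_\ell\|_{\rm op}^2+\|A'_\ell\|_{\rm op}^2\big).$$

Now apply Lemma 5.1 to corresponding columns of $A_{\ell-1}$ and $A'_{\ell-1}$. Since $|\operatorname{tr}(A^TOA')|\le2\|A\|_{\rm op}\|A'\|_{\rm op}$ and $\sin\theta\le\theta$, we get
$$R_\ell=(1-\hat\tau_\ell)R_{\ell-1}+\hat\tau_\ell\,\epsilon_\ell+\zeta_\ell .$$
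Here $|\epsilon_\ell|\le Z$, and the $\zeta_\ell$ are martingale differences with $\mathbb E\zeta_\ell^2\le C/n$.

Solve this linear recursion. The terms $\epsilon_\ell$ contribute at most $Z$, because
$$\sum_\ell\hat\tau_\ell\prod_{j>\ell}(1-\hat\tau_j)\le1 .$$
The terms $\zeta_\ell$ contribute $X_L$, where $X_k=0$ and $X_\ell=(1-\hat\tau_\ell)X_{\ell-1}+\zeta_\ell$. As $\hat\tau_\ell$ is $\mathcal F_{\ell-1}$-measurable, $\mathbb EX_\ell^2\le\mathbb EX_{\ell-1}^2+C/n$. This proves (7).

For (3), take $k=0$ and $A_0=A_0'=n_0^{-1/2}I$. The chain rule gives $J_L=\mathbb E[\mathbf 1_{p_1=p_1'}R_L]$, and (7) applies with $R_0=1$.

For (2), take $A_k=\sqrt{2/n}\,D_k(p_k)$ and $A'_k=\sqrt{2/n}\,D_k(p'_k)$, whose squared operator norms are at most $2/n$. The chain rule gives $T_{k,L}=\mathbb E[\hat K_k(p_k,p_k')R_L]$. Given $\mathcal F_{k-1}$, the variable $R_k$ has mean $1-\hat\tau_k$ and variance at most $1/n$. Since $\hat K_k$ is non-negative, $\mathcal F_{k-1}$-measurable and of mean at most $1$, (2) follows from (7). No symmetry of the operators was used. $\square$

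### 5.3. Proof of Theorem 4.2

The bound on $\mathbb Ez_o^2$ is (4).

We first estimate $w_\ell$. By (6), $1-\tau_\ell\le1-\kappa_\ell\le(1-\tau_\ell)^{2/3}e^{C\tau_\ell^2}$. Iterating (5) and using $\sum_\ell\tau_\ell^2\le C$ gives
$$w_\ell s_\ell^2\le U_\ell(o,o)\le Cw_\ell^{2/3}s_\ell^2,\qquad\text{so}\qquad c\,w_\ell^{1/2}s_\ell\le\tau_\ell\le Cw_\ell^{1/3}s_\ell .$$
For $a\in\{1/2,1/3\}$, we have $w_{\ell+1}^{-a}-w_\ell^{-a}\asymp\tau_\ell w_\ell^{-a}$. Summing over $\ell$ and using $S_L\ge1$, we obtain
$$c\,S_L^{-3}\le w_{L+1}\le C\,S_L^{-2}.\tag{8}$$
Write $w_\infty=\lim w_\ell$. Since $1/\pi\le b_k\le1$ and $2^{1-k}\le w_k\le1$, it remains to prove that $T_{k,L}\to b_kw_\infty/w_k$.

Fix $M\ge k$. Since $\mathcal G$ is infinite and connected, $\sup_vP^t(o,v)\to0$. So for each $\ell\le M$, the distance between $p_\ell$ and $p_\ell'$ tends to infinity in probability as $L\to\infty$. By (5), $0\le U_\ell\le P^{\ell-1}K_1P^{\ell-1}$, and hence $U_\ell(p_\ell,p_\ell')\to0$ in probability. With Lemma 5.2, this gives
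$$\mathbb E\Big[\hat K_k(p_k,p_k')\prod_{\ell=k}^M(1-\hat\tau_\ell)\Big]\longrightarrow b_kw_{M+1}/w_k .\tag{9}$$
The factors with $\ell>M$ lie in $[0,1]$. Using (2) and letting $M\to\infty$, we get $\limsup T_{k,L}\le b_kw_\infty/w_k$. By (8), this settles the case $S=\infty$.

Suppose $S<\infty$. Including the factors with $\ell>M$ lowers the left side of (9) by at most
$$\mathbb E\big|(\hat K_k-K_k)(p_k,p_k')\big|+\mathbb E\min\Big\{1,\sum_{\ell=M+1}^L\hat\tau_\ell\Big\}\le o(1)+8\sum_{\ell>M}s_\ell,$$
by Lemmas 5.2, 5.4 and 5.5. Letting $M\to\infty$ gives the matching lower bound. $\square$

### 5.4. Proof of Theorem 4.4

All kernels now depend only on the difference of their two arguments, which we denote by $v$. The map $K\mapsto PKP$ becomes convolution with $Q=P^2$.

The function $U_\ell$ is supported within distance $2\ell-2$ of the origin. So for $m>4L$, the recursions on $\mathbb Z_m^d$ and $\mathbb Z^d$ agree through layer $L+1$, and we may work on $\mathbb Z^d$. Define
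$$\Gamma_1=\mathbf 1_{\{0\}},\quad\Gamma_{\ell+1}=Q*[(1-\beta_\ell)\Gamma_\ell],\qquad H_1\equiv1,\quad H_{\ell+1}=Q*[(1-\beta_\ell)H_\ell].$$
The difference $p_\ell-p_\ell'$ is a symmetric $Q$-walk. Proposition 4.1 and Lemma 5.2 therefore show that the limits exist, and that
$$J_L^\infty=\Gamma_{L+1}(0),\qquad T_{k,L}^\infty\asymp H_{L+1}(0).\tag{10}$$
The second relation uses $1/\pi\le K_k\le1$ and $\beta_\ell\le1/2$.

Let $\phi_t$ be the centered Gaussian density with the covariance of $Q^t$. We use the local limit theorem [LL10, Theorem 2.1.1] in the form
$$\sup_v|Q^t(v)-\phi_t(v)|\le Ct^{-(d+2)/2}.\tag{11}$$
For a non-negative function $\mu$, write $|\mu|=\sum_v\mu(v)$ and $\bar\mu=\mu/|\mu|$.

Both $U_\ell$ and $\Gamma_\ell$ describe a walk started at $0$ and killed with probability at most $\tau_\ell$ at step $\ell$. The next lemma shows that the surviving walk remains diffusive.

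**Lemma 5.6.** *Let $\mu_\ell$ be $U_\ell$ or $\Gamma_\ell$.*

*(a) For $j\le\ell$, we have $\frac{w_\ell}{w_j}\,Q^{\ell-j}*\bar\mu_j\le\bar\mu_\ell\le\frac{w_j}{w_\ell}\,Q^{\ell-j}*\bar\mu_j$.*

*(b) We have $\sum_v|v|\,\bar\mu_\ell(v)\le C\sqrt\ell$.*

*(c) We have $\bar\mu_\ell(0)\asymp\ell^{-d/2}$. For each $R$ and all large $\ell$, we have $\bar\mu_\ell(v)\ge c_R\ell^{-d/2}$ whenever $|v|\le R\sqrt\ell$.*

*Proof.* The recursion gives $\frac{w_\ell}{w_j}Q^{\ell-j}*\mu_j\le\mu_\ell\le Q^{\ell-j}*\mu_j$. Summing gives the same bounds for the masses, and (a) follows.

For (b), use $\tau_\ell\le\min\{1/2,C/\ell\}$ to choose an integer $N$ with $(1-\tau_\ell)^{-1/N}\le1+\frac1{2\ell}$ for all $\ell$. Put
$$B_\ell=\Big(\sum_v|v|^{2N}\bar\mu_\ell(v)\Big)^{1/N}.$$
Killing and renormalizing multiplies this quantity by at most $1+\frac1{2\ell}$. A step $X$ of $Q$ is bounded and centered, so $\mathbb E|v+X|^{2N}\le(|v|^2+C_N)^N$. Minkowski's inequality gives $B_{\ell+1}\le(1+\frac1{2\ell})B_\ell+C_N$. By induction $B_\ell\le2C_N\ell$, which implies (b).

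For (c), apply (a) with $j=\lceil\ell/2\rceil$, for which $w_j/w_\ell\le C$. By (b), half the mass of $\bar\mu_j$ lies within distance $C\sqrt\ell$ of the origin. Now (11) gives both claims for large $\ell$. For the remaining $\ell$, it suffices that $\bar\mu_\ell(0)>0$. $\square$

**Step 1: the angles.** Lemmas 5.3 and 5.6(c) give $\tau_\ell^2\asymp|U_\ell|\,\ell^{-d/2}$. By (5) and (6), $1-|U_{\ell+1}|/|U_\ell|$ lies in $[\tau_\ell/2,\tau_\ell]$. Hence
$$|U_{\ell+1}|^{-1/2}-|U_\ell|^{-1/2}\asymp\tau_\ell|U_\ell|^{-1/2}\asymp\ell^{-d/4}\asymp s_\ell .$$
Summing, we obtain for $\ell\ge2$
$$|U_\ell|\asymp S_\ell^{-2},\qquad\tau_\ell\asymp\frac{\ell^{-d/4}}{S_\ell}\asymp\begin{cases}1/\ell,&d\le3,\\1/(\ell\log\ell),&d=4,\\\ell^{-d/4},&d\ge5.\end{cases}\tag{12}$$

**Step 2: the Jacobian for $d\ne4$.** By (10) and Lemma 5.6(c), $L^{d/2}J_L^\infty\asymp|\Gamma_{L+1}|$ in every dimension. Since $0\le\beta_\ell\le\kappa_\ell$, we have $|U_\ell|\le|\Gamma_\ell|\le1$. With (12), this proves the claim for $d\ge5$ and the lower bound for $d\le3$.

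For the upper bound, observe that
$$\sum_vr_\ell(v)=1/\bar U_\ell(0)\le C\ell^{d/2}.\tag{13}$$
So $r_\ell>1/2$ at no more than $C\ell^{d/2}$ points. For a large constant $R$, the ball of radius $R\sqrt\ell$ contains at least $\ell^{d/2}$ other points. At each of these, $\beta_\ell\ge c\tau_\ell$ by (6), and $\bar\Gamma_\ell\ge c\ell^{-d/2}$ by Lemma 5.6(c). Thus $|\Gamma_{\ell+1}|\le(1-c\tau_\ell)|\Gamma_\ell|$ for large $\ell$. When $d\le3$, (12) now gives $|\Gamma_L|\le CL^{-c}$.

**Step 3: the weight gradient.** The difference $\tilde H_\ell=H_\ell-w_\ell$ satisfies $\tilde H_1=0$ and
$$\tilde H_{\ell+1}=Q*\big[(1-\beta_\ell)\tilde H_\ell+w_\ell(\tau_\ell-\beta_\ell)\big].$$
Recall that $0\le\tau_\ell-\beta_\ell\le\sqrt2\tau_\ell r_\ell$. We also have $(Q^{L+1-\ell}*r_\ell)(0)\le C(\ell/L)^{d/2}$. This follows from (11) and (13) when $\ell\le L/2$, and from $r_\ell\le1$ otherwise. Therefore
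$$w_{L+1}\le H_{L+1}(0)\le w_{L+1}+C\sum_{\ell\le L}w_\ell\tau_\ell(\ell/L)^{d/2}.\tag{14}$$

For $d\ge5$, the claim follows from (8) and $H\le1$.

For $d\le3$, (8) gives the lower bound and also $w_\ell\le C\ell^{d/2-2}$. The sum in (14) is then at most $CL^{-d/2}\sum_{\ell\le L}\ell^{d-3}\le CL^{-1/2}$, as required.

For $d=4$, (12) implies $w_\ell\le C(L/\ell)\,w_{L+1}$ for $\ell\le L$. Hence (14) gives $T^\infty_{k,L}\asymp w_{L+1}$.

**Step 4: the exponents for $d=4$.** For large $\ell$, put $\varepsilon=(\log\ell)^{-1/2}$ and $j=\lceil\ell/\log\ell\rceil$. By (12), $w_j/w_\ell=1+O(\varepsilon)$. We have $|\nabla\phi_t|\le Ct^{-5/2}$ and $|\partial_t\phi_t|\le Ct^{-3}$. So Lemma 5.6(a),(b) and (11) give, for $\mu=U$ or $\Gamma$ and uniformly in $v$,
$$\bar\mu_\ell(v)=\phi_\ell(v)+O\big(\varepsilon\ell^{-2}+\sqrt j\,\ell^{-5/2}+j\ell^{-3}\big)=\phi_\ell(v)+O(\varepsilon\ell^{-2}).$$
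In particular, $r_\ell(v)=\phi_\ell(v)/\phi_\ell(0)+O(\varepsilon)$.

Let $\psi$ be $\frac12$-Hölder on $[0,1]$, and let $g$ be a standard Gaussian in $\mathbb R^4$. Then
$$\sum_v\bar\mu_\ell(v)\,\psi(r_\ell(v))=\mathbb E\,\psi\big(e^{-|g|^2/2}\big)+O(\varepsilon^{1/5}).\tag{15}$$
To check this, take $R=\varepsilon^{-1/5}$ and make four approximations:

- Replacing $r_\ell$ by $\phi_\ell/\phi_\ell(0)$ costs $O(\varepsilon^{1/2})$.
- Restricting both sides to the ball $|v|\le R\sqrt\ell$ costs $O(1/R)$, by Lemma 5.6(b).
- Replacing $\bar\mu_\ell$ by $\phi_\ell$ on this ball costs $O(R^4\varepsilon)$.
- Replacing the Riemann sum by its integral costs $O(R^4\ell^{-1/4})$.

Apply (15) to the two functions in (6), and set
$$\lambda_\Gamma=\mathbb E\sqrt{1-e^{-|g|^2/2}},\qquad\lambda_U=\mathbb E\int_0^1\sqrt{1-te^{-|g|^2/2}}\,dt .$$
We obtain
$$\log\frac{|\mu_{\ell+1}|}{|\mu_\ell|}=\lambda_\mu\log(1-\tau_\ell)+O\big(\tau_\ell(\log\ell)^{-1/10}+\tau_\ell^2\big).$$
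The errors are summable by (12), so $|\mu_\ell|\asymp w_\ell^{\lambda_\mu}$. But (12) also says that $|U_\ell|\asymp(\log\ell)^{-2}$. Consequently,
$$w_\ell\asymp(\log\ell)^{-2/\lambda_U},\qquad|\Gamma_\ell|\asymp(\log\ell)^{-2\lambda_\Gamma/\lambda_U}.$$

It remains to evaluate the two constants. In four dimensions, $e^{-|g|^2/2}$ is a product of two independent uniform variables on $[0,1]$, with density $\log(1/u)$. A product of three has density $\frac12\log^2u$. Hence $\lambda_\Gamma=-I'(1)$ and $\lambda_U=\frac12I''(1)$, where
$$I(a)=\int_0^1u^{a-1}\sqrt{1-u}\,du=\mathrm B(a,\tfrac32).$$
With $\Psi$ the digamma function, we have $I(1)=\frac23$ and
$$(\log I)'(1)=\Psi(1)-\Psi(\tfrac52)=-\omega,\qquad(\log I)''(1)=\Psi'(1)-\Psi'(\tfrac52)=\tfrac{40}9-\tfrac{\pi^2}3 .$$
Thus $\lambda_\Gamma=\frac23\omega$ and $\lambda_U=\frac13\big(\omega^2+\frac{40}9-\frac{\pi^2}3\big)$. Together with Steps 2 and 3, this gives $\gamma_T$ and $\gamma_J$. $\square$

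### 5.5. Proof of Theorem 4.5

The eigenvalue of $P$ at frequency $\nu\in[-\pi,\pi]^d$ has modulus at most $e^{-c|\nu|^2}$. Fourier inversion on the torus therefore gives
$$\max_vP^t(o,v)\le C\max\{t^{-d/2},m^{-d}\},\qquad\|P-\Pi_1\|_{\rm op}\le1-c/m^2 .\tag{16}$$
Since $L\ge m^2$, the probability $\mathbb P(p_1=p_1')=P^{2L}(o,o)$ lies between $1/|V|$ and $C/|V|$. By (3),
$$|V|J_L=|V|\;\mathbb E\Big[\mathbf 1_{p_1=p_1'}\prod_{\ell=1}^L(1-\hat\tau_\ell)\Big]+o(1).\tag{17}$$
Fix $M$. Once $m>4M$, the quantities $w_\ell$ and $|\Gamma_\ell|$ for $\ell\le M+1$ equal their values on $\mathbb Z^d$.

**The case $d\le4$.** Drop the factors with $\ell>M$ from (17), and apply Lemma 5.2 to the others. Using (16),
$$|V|J_L\le|V|\,(Q^{L-M}*\Gamma_{M+1})(0)+o(1)\le C|\Gamma_{M+1}|+o(1).$$
We showed in §5.4 that $|\Gamma_{M+1}|\to0$ as $M\to\infty$. Hence $|V|J_L\to0$.

**The case $d\ge5$.** We apply Lemma 5.4 to the spatial mean $\bar y^\ell=|V|^{-1}\sum_uy_u^\ell$. Its coordinatewise hypothesis follows from Jensen's inequality, since $P$ is doubly stochastic. The vector $\bar y^1$ is an average of $|V|$ independent vectors, each with mean square norm $1$ and with a common mean of norm $\pi^{-1/2}$. So $\mathbb P(\|\bar y^1\|<1/2)\to0$.

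By transitivity, we may take
$$e_\ell^2=|V|^{-1}\sum_u\mathbb E\|y_u^\ell-\bar y^\ell\|^2.$$
The spatial mean minimizes the sum of squared distances. Lemma 5.5 and (16) thus give $e_\ell\le s_{\ell+1}\le C\ell^{-d/4}$ for $\ell\le m^2$.

For later layers we use the forward contraction argument of [DH23, §6.3]. Since $f(\rho)\ge\rho$, we have $\mathbb E\|\sigma(Wy)-\sigma(W\bar y)\|^2\le\|y-\bar y\|^2$. The ReLU layer therefore does not increase the expected spatial variance, and (16) yields $e_{\ell+1}\le(1-c/m^2)e_\ell$. Altogether,
$$\sum_{\ell\ge M}e_\ell\le C\big(M^{1-d/4}+m^{2-d/2}\big).$$

Because $\beta_\ell\le\tau_\ell$, Lemmas 5.2 and 5.4 now give, uniformly over pairs of paths,
$$\mathbb E\prod_{\ell=1}^L(1-\hat\tau_\ell)\ge w_{M+1}-CM^{1-d/4}-o(1).$$
Insert this in (17) and let $M\to\infty$. We obtain $\liminf|V|J_L\ge w_\infty$, which is positive by (8). $\square$

## References

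[AGG+25] Á. Arroyo et al. On vanishing gradients, over-smoothing, and over-squashing in GNNs: Bridging recurrent and graph learning. arXiv:2502.10818, 2025.

[BFL+17] D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma, and B. McWilliams. The shattered gradients problem: If resnets are the answer, then what is the question? *ICML*, 2017.

[BGW21] S. Buchanan, D. Gilboa, and J. Wright. Deep networks and the multiple manifold problem. *ICLR*, 2021.

[CS09] Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

[DH23] G. DeZoort and B. Hanin. Principles for initialization and architecture selection in graph neural networks with ReLU activations. arXiv:2306.11668, version of June 2023.

[DHP+19] S. Du, K. Hou, B. Póczos, R. Salakhutdinov, R. Wang, and K. Xu. Graph neural tangent kernel: Fusing graph neural networks with graph kernels. *NeurIPS*, 2019.

[GV84] A. Gmira and L. Véron. Large time behaviour of the solutions of a semilinear parabolic equation in $\mathbb R^N$. *J. Differential Equations*, 53:258–276, 1984.

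[HDR19] S. Hayou, A. Doucet, and J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

[HV18] P. Hand and V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. *COLT*, 2018.

[HZRS15] K. He, X. Zhang, S. Ren, and J. Sun. Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. *ICCV*, 2015.

[Ker25] N. Keriven. Backward oversmoothing: why is it hard to train deep graph neural networks? arXiv:2505.16736, 2025.

[LL10] G. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[LSSW23] J. Li, Y. Song, X. Song, and D. Wipf. On the initialization of graph neural networks. *ICML*, 2023.

[PLR+16] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

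[TOT+23] K. Tamai, T. Okubo, T. V. Truong Duy, N. Natori, and S. Todo. Universal scaling laws of absorbing phase transitions in artificial deep neural networks. arXiv:2307.02284, 2023.

[WCZ+25] S. Wang, Y. Chen, Y. Zhang, R. Sun, and T. Ding. Exploring and improving initialization for deep graph neural networks: A signal propagation perspective. *TMLR*, 2025.

[Woe00] W. Woess. *Random Walks on Infinite Graphs and Groups*. Cambridge University Press, 2000.

[XLT+18] K. Xu, C. Li, Y. Tian, T. Sonobe, K. Kawarabayashi, and S. Jegelka. Representation learning on graphs with jumping knowledge networks. *ICML*, 2018.

[Yan19] G. Yang. Scaling limits of wide neural networks with weight sharing: Gaussian process behavior, gradient independence, and neural tangent kernel derivation. arXiv:1902.04760, 2019.
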